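\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\Tsp}{T_{\mathrm{sp}}}
\newcommand{\Rl}{R_{\mathrm{lin}}}

\title{\textbf{On the Shortest Secondary Plateau in Neural Networks:\\ Outliers, Heavy Tails and Balanced Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Luo and Wang proved that a two-layer network of width $m$ with small initialization first fits the best linear predictor, and then stays on a secondary plateau for much longer than $\log m$. Their data distribution is fixed and compactly supported. We determine how far this conclusion extends. Over whitened training sets of $n=o(m)$ points, the shortest secondary plateau has length $\Theta\big(\sqrt{m/n}+m/(n\log m)\big)$, and a one-neuron teacher with a single outlying input attains it. Their conclusion therefore holds for all such training sets exactly when $n=o(m/\log^2m)$. For a fixed distribution we show that finite variance suffices, and that in this class their rate cannot be improved by any prescribed divergent factor. For tail index $p\in(2,4)$ the sharp length is $(m/\log m)^{(p-2)/2}$. Finally, when $m/\log^2m\ll n\ll m$, our example leaves the plateau while every neuron is still microscopic and the amplitude distributions of the two layers still agree. Their separation, which was proposed as the mechanism of departure, is thus not necessary.
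\end{abstract}

\section{Introduction}

Training losses of neural networks often alternate between long flat stretches and short drops \cite{saad,fukumizu}. With small initialization the first of these stages are well understood. The neurons condense along one direction \cite{phase}, and the network then follows the logistic dynamics of a linear network \cite{saxe}.

Chen, Luo and Wang \cite{clw} continued this analysis for two-layer tanh-like networks of width $m$. They showed that the initial plateau and the initial descent together take time of order $\log m$, and that a secondary plateau follows whose length divided by $\log m$ diverges. They also showed that the amplitude distributions of the two layers agree in Wasserstein distance when this plateau begins. On the basis of experiments and a heuristic calculation, they proposed that the plateau ends only after these distributions have separated.

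The constants in \cite{clw} depend on the diameter of the support of the data, although the normalization there involves only second moments and Remark~1 there allows empirical measures. A whitened training set of $n$ points may contain an input of norm of order $\sqrt n$. This raises three questions. For which sample sizes does the long plateau survive? Is compact support needed? Must the layers separate before the loss drops again?

In this work we answer all three. We prove lower bounds on the length of the plateau in every dimension, and construct one-dimensional examples that attain them.

\section{Main Results and Related Works}

\subsection{Main results}

We train $f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k^\top x)$ by gradient flow on the square loss $R$. The parameters start as independent $\mathcal N(0,m^{-2\alpha})$ variables with $\alpha>\frac12$. Let $\Rl$ be the loss of the best linear predictor. The secondary plateau begins at the end $\Td\sim(\alpha-\frac12)\log m$ of the initial descent. It ends at the first time $\Tsp$ at which the loss lies a fixed small amount below $\Rl$. All statements hold with probability tending to one.

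\begin{itemize}[wide,labelwidth=!,labelindent=0pt]
\item \textbf{Dependence on the sample size}: One training point can shorten the plateau drastically, and we determine by how much.
\begin{thm}[Informal statement of Theorems~\ref{thm:lower}(i) and \ref{thm:upper}(i): Shortest plateau]
Let $8\le n=o(m)$. For every normalized training set of $n$ points,
\begin{equation}\label{eq:ell}
\Tsp-\Td\gtrsim \ell(m,n):=\sqrt{\frac mn}+\frac{m}{n\log m}.
\end{equation}
A training set with one outlying input, labeled by a single tanh neuron, has $\Tsp-\Td\asymp\ell(m,n)$.
\end{thm}
Hence the conclusion $\Tsp/\log m\to\infty$ of \cite{clw} holds for all these training sets if and only if $n=o(m/\log^2m)$.

\item \textbf{Dependence on the tails}: For a fixed distribution, compact support can be dropped. The rate of \cite{clw} then becomes optimal.
\begin{thm}[Informal statement of Theorems~\ref{thm:lower}(ii),(iii) and \ref{thm:upper}(ii),(iii): Unbounded data]
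Every fixed normalized distribution with finite second moments satisfies $\Tsp/\log m\to\infty$. For each $\omega(m)\to\infty$, one such distribution satisfies $\Tsp\le\omega(m)\log m$ along a sequence of widths. For tail index $p\in(2,4)$, the shortest plateau has length of order $(m/\log m)^{(p-2)/2}$.
\end{thm}

\item \textbf{Departure without separation}: Beyond the threshold $n=m/\log^2m$, many small neurons end the plateau together.
\begin{thm}[Informal statement of Theorem~\ref{thm:upper}(iv): Balanced descent]
If $m/\log^2m\ll n\ll m$, then in the example with one outlier the relative Wasserstein distance between the amplitude distributions of the two layers tends to zero uniformly on $[\Td,\Tsp]$. On this interval every neuron has norm at most $m^{-1/2+o(1)}$.
\end{thm}
\end{itemize}

Our examples do not contradict the theorems of \cite{clw}, which concern one compactly supported distribution. They locate the limits of any extension of those theorems.

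\subsection{Related works}

\begin{itemize}[wide,labelwidth=!,labelindent=0pt]
\item \textbf{Length of plateaus}: The closest work is \cite{clw}. From it we take the model, the normalization, the quantity $K$, the time $\Td$, and the observation that the leading dynamics of the non-condensed directions is dissipative. It gives no upper bound on $\Tsp$ and no dependence on the sample size or the tails. Berthier, Montanari and Zhou \cite{bmz} study separated time scales for Gaussian single-index data. Hu et al.\ \cite{hu} prove that networks imitate a linear model early in training on well-behaved high-dimensional inputs. Boursier and Flammarion \cite{bf} give a dataset on which a ReLU network with small initialization converges to a spurious stationary point.

\item \textbf{Mechanisms of departure}: The picture of small neurons racing in a frozen residual appears in Kunin et al.\ \cite{kunin}. Kumar \cite{kumar} proves that such a race has a unique winner, at fixed width and with Gaussian inputs. Zhou, Barbier and Goldt \cite{zbg} estimate a specialization time from the largest of many overlaps, under a Gaussian closure assumption. Section~\ref{sec:single} uses the same general idea. Section~\ref{sec:collective} treats a regime in which the loss drops before any neuron has become large.

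\item \textbf{Effect of the data}: Rosenfeld and Risteski \cite{rr} observe that a few outliers can dominate optimization. Plateaus are also affected by power-law covariance spectra \cite{wr} and by correlated latent variables \cite{bg}. Our data have identity covariance, so the effect studied here comes from the tails. We know of no earlier bounds of the form \eqref{eq:ell}, or for finite-variance data, for this plateau.
\end{itemize}

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:init} treats the two initial stages without compact support. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} constructs the examples. The appendix collects the Gaussian estimates.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\E$ for the expectation over $x\sim\rho$, and $y=(y^1,y^\perp)$ for $y\in\mathbb R^d$. Limits are taken as $m\to\infty$, possibly along a subsequence. All assertions about the trajectory hold with probability $1-o(1)$ over the initialization. Positive constants $c,C$ may change from line to line. They may depend on $d$, $\alpha$ and the constants in the hypotheses, but never on $m$ or $n$.

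\subsection{Problem formulation}

Let $\theta_k=(a_k,w_k)\in\mathbb R^{1+d}$ and $\theta_k(0)=m^{-\alpha}\gamma_k$, with independent $\gamma_k\sim\mathcal N(0,I_{d+1})$. We consider
\[
\dot\theta=-\nabla R(\theta),\qquad R(\theta)=\tfrac12\E(f_\theta-f)^2 ,
\]
and write $R(t)$ for $R(\theta(t))$. The pair $(\rho,f)$ may depend on $m$.

\begin{assump}[Normalized data]\label{as:data}
$\E xx^\top=I_d$, $\E[f(x)x]=e_1$ and $\E f^2\le C_f$.
\end{assump}
\begin{assump}[Tanh-like activation]\label{as:act}
$\sigma\in C^1(\mathbb R)$, $\sigma(0)=0$ and $|\sigma'(z)-1|\le C_\sigma\min\{1,z^2\}$.
\end{assump}

Both assumptions are in force throughout. The second covers every activation of \cite{clw} that has a bounded derivative. Since $R$ is $C^1$ and $|\theta(t)-\theta(0)|^2\le tR(0)$, solutions exist for all time. Our estimates hold for every solution.

We have $\Rl=\frac12(\E f^2-1)$. Put
\[
K=\sum_ka_kw_k,\qquad v=e_1-K,\qquad N(x)=f_\theta(x)-K^\top x,\qquad z_k=|\theta_k|,\qquad M=\sum_kz_k^2 .
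\]
For fixed $\beta\in(0,\frac12)$ and $\eta>0$ define
\[
\Td=\inf\{t: K^1\ge1-\beta\},\qquad \Tsp(\eta)=\inf\{t:R(t)\le\Rl-\eta\}.
\]
Our $\Tsp$ is the actual exit time, whereas in \cite{clw} the symbol denotes a time up to which the plateau is shown to last. We take $\beta$ small enough for Lemmas~\ref{lem:stab}, \ref{lem:aligned} and \ref{lem:delay}. The constants in these lemmas and in Lemmas~\ref{lem:err} and \ref{lem:field} do not depend on $\beta$. Other constants may.

The data enter our estimates through
\[
\psi(z)=\E\big[(|x|+|f|)\,|x|\min\{1,z^2|x|^2\}\big],\qquad B=\sum_kz_k^2\psi(z_k).
\]
The function $\psi$ is positive and nondecreasing on $(0,\infty)$. We use repeatedly that
\[
\psi\le C,\qquad \psi(\kappa z)\le\kappa^2\psi(z)\quad\text{for }\kappa\ge1 .
\]

\begin{lem}[Estimate of the nonlinear terms]\label{lem:err}
If $M\le4$, then $|f_\theta(x)|\le C|x|$, $\E[(|x|+|f|)|N|]\le CB$, and
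\begin{align}
R&=\Rl+\tfrac12|v|^2+O(B),\label{eq:loss}\\
(\dot a_k,\dot w_k)&=(v^\top w_k,\;a_kv)+O\big((B+\psi(z_k))z_k\big).\label{eq:dyn}
\end{align}
\end{lem}
\begin{proof}
Assumption~\ref{as:act} gives $|\sigma(z)-z|\le C|z|\min\{1,z^2\}$. Hence
\begin{equation}\label{eq:N}
|N(x)|\le C|x|\sum_kz_k^2\min\{1,z_k^2|x|^2\}.
\end{equation}
This proves the first two claims. Since $\frac12\E(f-K^\top x)^2=\Rl+\frac12|v|^2$, it also proves \eqref{eq:loss}. Let $\tilde v=\E[(f-f_\theta)x]$ and $\mathcal E_k=\E[|f-f_\theta||x|\min\{1,z_k^2|x|^2\}]$. For any value of $M$,
\begin{equation}\label{eq:raw}
|\dot a_k-\tilde v^\top w_k|\le C|w_k|\mathcal E_k,\qquad |\dot w_k-a_k\tilde v|\le C|a_k|\mathcal E_k .
\end{equation}
For $M\le4$ we have $\mathcal E_k\le C\psi(z_k)$ and $\tilde v=v-\E[Nx]=v+O(B)$, which gives \eqref{eq:dyn}.
\end{proof}

\subsection{Two ways to leave the plateau: an intuitive discussion}

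This subsection is not used in the proofs. At time $\Td$ the neurons have sizes $g/\sqrt m$, with $g$ Gaussian. Afterwards $v\approx0$, and by \eqref{eq:dyn} a neuron grows at most like $\dot z\asymp z\psi(z)$. A training set with one outlier of norm about $\sqrt n$ has $\psi(z)\asymp\min\{1,nz^2\}$. Write
\[
\Lambda=m/n .
\]
A neuron needs time about $\Lambda/g^2$ to reach size $n^{-1/2}$. There it saturates on the outlier and starts to grow exponentially. A fraction about $\e^{-g^2/2}$ of the neurons start this high, so together they reach squared norm of order one after a further time of order $g^2$. Minimizing $\Lambda/g^2+g^2$ over the available range $g^2\le2\log m$ gives $\ell(m,n)$.

For $\Lambda\gg\log^2m$ the minimum lies at the endpoint, and the largest neuron ends the plateau. For $\Lambda\ll\log^2m$ it lies in the interior, and the departure is collective.

\section{Initial Plateau and Initial Descent Stages}\label{sec:init}

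We work under one of two conditions:
\begin{itemize}
\item[(F)] $(\rho,f)$ does not depend on $m$, so that $\psi(0+)=0$ by dominated convergence;
\item[(D)] $\bar\psi:=\int_{m^{-\alpha}}^{m^{-1/2}}\psi(z)\,\D z/z\to0$.
\end{itemize}
Note that $\psi(m^{-1/2})\le C\bar\psi$. Put $\varepsilon=m^{1/2-\alpha}$, $u=(1,e_1)/\sqrt2$, $g_k=u^\top\gamma_k$ and $h_k=1+|\gamma_k|$. A superscript $0$ denotes the value at time $\Td$.

\begin{thm}[Entrance to the secondary plateau]\label{thm:init}
Assume (F) or (D).
\begin{enumerate}[label=(\roman*)]
\item $\Td=(\alpha-\frac12+o(1))\log m$. At time $\Td$,
\[
v=\beta e_1+o(1),\quad M=2(1-\beta)+o(1),\quad B=o(1),\quad \sum_k|w_k-a_ke_1|^2=o(1).
\]
In particular $R(\Td)=\Rl+\beta^2/2+o(1)$.
\item $\max_kz_k^0\le m^{-1/2+o(1)}$.
\item Under (D), $z_k^0\le Ch_k^C/\sqrt m$ for all $k$. Moreover there is $\lambda\asymp1$ such that
\begin{equation}\label{eq:entry}
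|\sqrt m\,\theta_k^0-\lambda g_ku|\le C(\varepsilon h_k+\bar\psi h_k^3)\qquad\text{whenever }\bar\psi h_k^2\le c .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:gauss}(a). Let $\theta_k^\pm=(a_k\pm w_k^1)/\sqrt2$ and
\[
X^2=\sum_k(\theta_k^+)^2,\qquad Y^2=M-X^2,\qquad \delta^2=X^{-2}\sum_kz_k^2\psi(z_k)^2 .
\]
By the law of large numbers, $X(0)\sim\varepsilon$ and $Y(0)\sim\sqrt d\,\varepsilon$. Let $\delta_m=\psi(m^{-1/4})^{1/2}$ under (F) and $\delta_m=\bar\psi^{1/2}$ under (D). Let $T'\le\Td$ be the largest time up to which
\begin{equation}\label{eq:boot}
Y\le2\sqrt d\,X,\qquad Y\le\sqrt\varepsilon+\sqrt{\delta_m},\qquad\delta\le\delta_m,\qquad\text{and, under (D), }\int_0^t\delta\le1 .
\end{equation}
These inequalities are strict at $t=0$. We show that they remain strict on $[0,T']$.

\emph{Step 1: macroscopic quantities.} Since $2K^1=X^2-\sum_k(\theta_k^-)^2\le2(1-\beta)$, we have $M\le4$. Cauchy--Schwarz gives $B\le C\delta X^2$ and $|K^\perp|\le CXY$. Up to errors of total Euclidean norm $O(\delta X)$, equation \eqref{eq:dyn} reads
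\[
\dot\theta_k^\pm=\pm(1-K^1)\theta_k^\pm-\tfrac1{\sqrt2}K^\perp\cdot w_k^\perp,\qquad \dot w_k^\perp=-a_kK^\perp .
\]
Here $1-K^1\ge\beta$ and $\sum_ka_kw_k^\perp\cdot K^\perp=|K^\perp|^2\ge0$. Therefore
\begin{equation}\label{eq:XY}
\dot X/X=1-K^1+O(Y^2+\delta)\ge\beta/2,\qquad \dot Y\le CX(Y^2+\delta).
\end{equation}
It follows that $T'\le C\log m$ and $\int_0^tX\le CX(t)\le C$. As $Y=o(1)$, Gronwall's inequality gives
\begin{equation}\label{eq:Y}
Y(t)\le(1+o(1))Y(0)+CX(t)\sup_{[0,t]}\delta .
\end{equation}
So the two conditions on $Y$ in \eqref{eq:boot} are strict. Since $|v|\le1-K^1+CX^2$, equations \eqref{eq:dyn} and \eqref{eq:XY} also give
\begin{equation}\label{eq:ratio}
\frac{\D}{\D t}\log\frac{z_k}X\le C\big(X^2+\delta+\psi(z_k)\big).
\end{equation}

\emph{Step 2: neurons under (F).} While $z_k\le m^{-1/4}$, the right side of \eqref{eq:ratio} has integral $o(\log m)$. Hence $z_k\le m^{-1/2+o(1)}$ on $[0,T']$, and $\delta\le C\psi(m^{-1/4})<\delta_m$.

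\emph{Step 3: neurons under (D).} Let $\zeta=X/\sqrt m$. By \eqref{eq:ratio},
\[
z_k(t)\le C_1h_k\zeta(t)\exp\Big(C\int_0^t\psi(z_k)\Big).
\]
By \eqref{eq:XY} we have $\D t\le C\,\D\zeta/\zeta$, so $\int_0^{T'}\psi(\zeta)\,\D t\le C\bar\psi$. Suppose that $z_k\le2C_1h_k\zeta$ on $[0,t]$. Then
\begin{equation}\label{eq:intpsi}
\int_0^t\psi(z_k)\le C\int_0^t\psi(h_k\zeta)\le
\begin{cases}Ch_k^2\bar\psi&\text{always},\\ C\bar\psi&\text{if }h_kX(t)\le1.\end{cases}
\end{equation}
By continuity, $z_k\le2C_1h_k\zeta$ therefore holds on all of $[0,T']$ if $\bar\psi h_k^2\le c$. For every $k$ it holds until $X=1/h_k$. The time remaining after that is at most $C\log(2h_k)$, and $\psi\le C$. Thus $z_k\le Ch_k^C\zeta$ for all $k$. Summing over $k$ gives $\delta\le C\psi(\zeta)$, so $\sup\delta+\int\delta\le C\bar\psi$.

\emph{Step 4: conclusion.} We have shown that $T'=\Td$. Since $|K^1|+Y^2\le CX^2$, equation \eqref{eq:XY} gives $\log(X(\Td)/X(0))=\Td+o(\log m)$. At $\Td$ we have $K^1=1-\beta$ and $Y,\delta=o(1)$. This proves everything except \eqref{eq:entry}.

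Let $J$ act as $\pm1$ on the coordinates $\theta^\pm$ and as $0$ on $w^\perp$. Then
\[
\dot\theta_k=(1-K^1)J\theta_k+O\big((|K^\perp|+B+\psi(z_k))z_k\big).
\]
Under (D), $A(t):=\exp\int_0^t(1-K^1)\asymp X(t)/\varepsilon$ by \eqref{eq:XY}, and $\int_0^{\Td}(|K^\perp|+B)\le C(\varepsilon+\bar\psi)$ by \eqref{eq:Y}. The linear propagator from $t$ to $\Td$ has norm $A(\Td)/A(t)\le C/X(t)$. From $0$ to $\Td$ it equals $A(\Td)uu^\top+O(1)$. Duhamel's formula, the bound $z_k\le Ch_kX/\sqrt m$ and \eqref{eq:intpsi} now give \eqref{eq:entry} with $\lambda=\varepsilon A(\Td)$.
\end{proof}

\section{Secondary Plateau Stage}\label{sec:lower}

On $[\Td,\Tsp(\eta)]$ the loss lies between $\Rl-\eta$ and $\Rl+\beta^2$. We now bound the length of this interval from below.

\begin{thm}[Lower bounds]\label{thm:lower}
Fix $\eta>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho$ is uniform on $n=o(m)$ points, then $\Tsp(\eta)-\Td\ge c\,\ell(m,n)$.
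\item If $2<p<4$ and $\rho(|x|+|f|>s)\le Cs^{-p}$ for all $s>0$, then $\Tsp(\eta)-\Td\ge c\,(m/\log m)^{(p-2)/2}$.
\item Under (F), $\Tsp(\eta)/\log m\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{rmk}
The proof of (i) uses only that $\rho$ is supported in the ball of radius $\sqrt n$. It thus also quantifies the dependence on the support in the setting of \cite{clw}.
\end{rmk}

We follow the flow until the accumulated nonlinearity reaches $\beta$. Define
\[
\tau=\inf\Big\{t\ge\Td:\int_{\Td}^tB=\beta\Big\},\qquad b=|v|+B .
\]

\begin{lem}[Stability of the linear fit]\label{lem:stab}
Assume (D). For $t\in[\Td,\tau]$ we have $M\le3$, $|a|\ge\frac14$, $\max_kz_k\le\frac12$, and
\[
|v(t)|\le2\beta\e^{-(t-\Td)/16}+C\int_{\Td}^tB,\qquad\int_{\Td}^tb\le C\beta .
\]
\end{lem}
\begin{proof}
While $M\le4$ and $|v|\le\frac12$, we have $|a|^2\ge|K|^2/M\ge\frac1{16}$. By \eqref{eq:dyn},
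\[
\dot v=-\Big(|a|^2I+\sum_kw_kw_k^\top\Big)v+O(B),\qquad\text{so}\qquad\frac{\D}{\D t}|v|\le-\frac{|v|}{16}+CB .
\]
This gives both displayed bounds of the lemma. Equation \eqref{eq:dyn} also shows that $M$ and each $z_k^2$ have derivative $O(b)$. For small $\beta$ the remaining claims follow by continuity from Theorem~\ref{thm:init}.
\end{proof}

Given a deterministic horizon $L=L_m\ge1$, call neuron $k$ \emph{slow} if $L\psi(z_k^0)\le c_0$, and \emph{fast} otherwise. Here $c_0$ is a small constant.

\begin{lem}[Slow and fast neurons]\label{lem:growth}
Assume (D) and $L\psi(m^{-1/2})\to0$. Let $I=[\Td,\min\{\tau,\Td+L\}]$.
\begin{enumerate}[label=(\alph*)]
\item On $I$, every neuron satisfies $z_k\le2\e^{CL}z_k^0$, and every slow neuron satisfies $z_k\le4z_k^0$.
\item The slow neurons contribute $o(1)$ to $\int_IB$.
\item If $\int_IB=o(1)$, then $\tau>\Td+L$ and $\Tsp(\eta)\ge\Td+L-1$.
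\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:dyn} and Lemma~\ref{lem:stab}, for small $\beta$ we have $z_k(t)\le2z_k^0\exp(C\int_{\Td}^t\psi(z_k))$. For a slow neuron the exponent is at most $16Cc_0<\log2$ as long as $z_k\le4z_k^0$. This proves (a). By Theorem~\ref{thm:init}(iii), the contribution in (b) is at most
\[
CL\,B(\Td)\le CL\psi(m^{-1/2})\,\frac1m\sum_kh_k^C=o(1).
\]
In (c), the definition of $\tau$ gives $\tau>\Td+L$. Some $t\in[\Td+L-1,\Td+L]$ then has $B(t)=o(1)$, so $R(t)\ge\Rl-o(1)$ by \eqref{eq:loss}. Since $R$ is nonincreasing, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (Part 1)]
We prove (i). Each training point satisfies $xx^\top/n\preceq I_d$, so $|x|^2\le n$. Hence $\psi(z)\le Cnz^2$ and $\bar\psi\le C/\Lambda\to0$. Take
\[
L=c_1\max\{\sqrt\Lambda,\ \Lambda/\log m\}.
\]
Then $L\to\infty$ and $L/\Lambda\to0$. If $h_k^2\le c_2\Lambda/L$, then $z_k^0\le Ch_k/\sqrt m$ by \eqref{eq:entry}. Such a neuron is slow when $c_2$ is small, and this choice does not depend on $c_1$.

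If $L=c_1\Lambda/\log m$ and $c_1$ is small, all neurons are slow by Lemma~\ref{lem:gauss}(a). If $L=c_1\sqrt\Lambda$, Lemma~\ref{lem:gauss}(b) bounds the contribution of the fast neurons to $\int_IB$ by
\[
C\e^{CL}\,\frac1m\sum_kh_k^C\,\mathbf 1\{h_k^2>c_2\Lambda/L\}\le C\exp\Big(\Big(Cc_1-\frac{c_2}{4c_1}\Big)\sqrt\Lambda\Big).
\]
This is $o(1)$ for small $c_1$. In both cases Lemma~\ref{lem:growth}(c) applies.

For (ii), integrating the tail bound gives $\psi(z)\le Cz^{p-2}$. So (D) holds, and $\max_kz_k^0\le C\sqrt{\log m/m}$ by \eqref{eq:entry}. With $L=c_1(m/\log m)^{(p-2)/2}$ and $c_1$ small, all neurons are slow and $L\psi(m^{-1/2})\to0$. Lemma~\ref{lem:growth} applies again.
\end{proof}

Under (F) alone, $\int B$ need not be small on the time scale $\log m$. We use the dissipation of the loss instead.

\begin{proof}[Proof of Theorem~\ref{thm:lower} (Part 2)]
Fix $A>0$. Claim (iii) does not involve $\beta$, so we may choose $\beta$ small in terms of $A$. The constants below do not depend on $\beta$. Since $\Tsp(\eta)$ is nondecreasing in $\eta$, we may assume $\eta\le\beta^2$. Let $T'$ be the smallest of $\Tsp(\eta)$, $\Td+A\log m$, and the first time after $\Td$ at which $\max_kz_k=m^{-1/4}$.

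We have $\int_{\Td}^{T'}|\dot\theta|^2\le2\beta^2$. Hence, for large $m$,
\[
\int_{\Td}^{T'}|\dot\theta|\le\beta\sqrt{2A\log m},\qquad \sup_{[\Td,T']}|\theta|\le2\beta\sqrt{A\log m}.
\]
From $\E(f-f_\theta)^2\le\E f^2-\frac12$ we get $c\le(\E f_\theta^2)^{1/2}\le C|a||\theta|$. By Cauchy--Schwarz, $\mathcal E_k\le C\psi(m^{-1/4})^{1/2}=o(1)$. The second inequality in \eqref{eq:raw} now gives
\[
|\tilde v|\le|\dot\theta|/|a|+o(1)\le C|\theta||\dot\theta|+o(1).
\]
By \eqref{eq:raw} again, $\frac{\D}{\D t}\log z_k\le|\tilde v|+o(1)$. Therefore $z_k(T')\le m^{-1/2+CA\beta^2+o(1)}<m^{-1/4}$ for small $\beta$.

On the set $\{|x|\le m^{1/8}\}$, inequality \eqref{eq:N} gives $|N|\le CMm^{-1/8}=o(1)$ at time $T'$. Thus
\[
\sqrt{2R(T')}\ge\min_{y\in\mathbb R^d}\Big(\E\big[(f-y^\top x)^2\,\mathbf 1\{|x|\le m^{1/8}\}\big]\Big)^{1/2}-o(1)=\sqrt{2\Rl}-o(1),
\]
because the truncated second moments converge to those of Assumption~\ref{as:data}. Hence $T'<\Tsp(\eta)$, and the only remaining possibility is $T'=\Td+A\log m$.
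\end{proof}

\section{Departure from the Plateau}\label{sec:upper}

In this section $d=1$, $\sigma=\tanh$, $\E x^2=1$, and the target is the single neuron
\[
f(x)=\tanh(x)/\E[x\tanh x].
\]
Let $\nu(\D x)=x^2\rho(\D x)$, which is a probability measure. All our examples satisfy
\begin{equation}\label{eq:class}
\nu(|x|\le1)\ge c_*,\qquad\nu(|x|\ge2)\ge c_*
\end{equation}
for a constant $c_*>0$. Then $|f(x)|\le C\min\{1,|x|\}$, and Assumption~\ref{as:data} holds. A \emph{one-outlier set} is the uniform measure on $n\ge8$ points with
\[
x_1,\dots,x_{n-1}\in[-1,1],\qquad\sum_{i<n}x_i^2=\frac n2,\qquad x_n=\sqrt{\frac n2}.
\]
It satisfies \eqref{eq:class} with $c_*=\frac12$.

\begin{thm}[Matching examples]\label{thm:upper}
In each of the following cases there is a constant $\eta_0>0$, independent of $m$ and $n$, for which $\Tsp=\Tsp(\eta_0)$ satisfies the stated bound.
\begin{enumerate}[label=(\roman*)]
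\item For one-outlier sets with $n=o(m)$, we have $\Tsp-\Td\le C\ell(m,n)$.
\item Let $2<p<4$ and $\rho(|x|>s)=(s_0/s)^p$ for $s\ge s_0=\sqrt{(p-2)/p}$. Then $\Tsp-\Td\le C(m/\log m)^{(p-2)/2}$.
\item For every $\omega(m)\to\infty$ there are a fixed $\rho$ and widths $m_j\to\infty$ along which $\Tsp\le\omega(m)\log m$.
\item For one-outlier sets with $m/\log^2m\ll n\ll m$, uniformly on $[\Td,\Tsp]$,
\[
\frac{W_2(\rho_{|a|},\rho_{|w|})}{(\frac1m\sum_ka_k^2)^{1/2}}=o(1),\qquad\max_kz_k\le m^{-1/2+o(1)} .
\]
Here $\rho_{|a|}$ and $\rho_{|w|}$ are the empirical distributions of the $|a_k|$ and the $|w_k|$.
\end{enumerate}
\end{thm}

\subsection{Motion of one neuron}

Throughout this subsection we assume (D) and \eqref{eq:class}, and take $t\in[\Td,\tau]$. Changing the sign of one $\theta_k$ is a symmetry of the flow, so we may assume $g_1\ge g_2\ge\dots\ge g_m\ge0$. Every neuron solves the same planar system
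\begin{equation}\label{eq:planar}
\dot a=\Phi_t(w),\qquad\dot w=a\Phi_t'(w),\qquad\text{where }\Phi_t(w)=\E[(f-f_{\theta(t)})\tanh(wx)].
\end{equation}
The function $\Phi_t$ is $C^2$, since $f$ and $f_\theta$ are bounded. We compare it with the frozen field $\Phi(w)=\E[(f-x)\tanh(wx)]$, and put $D_t=\Phi_t-\Phi$.

\begin{lem}[Estimate of the field]\label{lem:field}
We have $\Phi'\ge0$ and $|D_t'|\le Cb$ on $\mathbb R$. For $0<w\le1$,
\[
\Phi'(w)\asymp\frac{\Phi(w)}w\asymp\psi(w)\ge cw^2,\qquad w|\Phi''(w)|\le C\psi(w),\qquad\frac{|D_t(w)|}w+w|D_t''(w)|\le Cb .
\]
\end{lem}
\begin{proof}
The bounds on $D_t$ follow from $\E[|x||x-f_\theta|]\le|v|+\E|xN|\le Cb$. The function $\phi(x)=f(x)/x$ is bounded, even and decreasing in $|x|$, and $\int\phi\,\D\nu=1$. Hence $\psi(w)\asymp\int\tanh^2(wx)\,\D\nu\ge cw^2$ for $0<w\le1$. For all $w$,
\[
\Phi'(w)=\int(1-\phi(x))\tanh^2(wx)\,\D\nu=\frac12\iint\big(\phi(x)-\phi(y)\big)\big(\tanh^2(wy)-\tanh^2(wx)\big)\,\D\nu\,\D\nu .
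\]
The first expression gives the upper bounds on $\Phi'$ and $\Phi''$. The integrand of the second is nonnegative.

Restrict the double integral to $|x|\le1$ and $|y|\ge2$, and let $0<w\le1$. There $\phi(x)-\phi(y)\ge c$. Also $|\tanh(wx)|\le0.8\,|\tanh(wy)|$, because $\tanh w/\tanh2w=(1+\tanh^2w)/2$. By \eqref{eq:class},
\[
\Phi'(w)\ge c\int_{|y|\ge2}\tanh^2(wy)\,\D\nu\ge c\int\tanh^2(wy)\,\D\nu\ge c\psi(w).
\]
Integrating in $w$ gives $\Phi(w)\asymp w\psi(w)$.
\end{proof}

Let $\mathcal C=\{(a,w):w>0,\ \frac12\le a/w\le2\}$. We call a solution of \eqref{eq:planar} \emph{aligned} if it lies in $\mathcal C$ at time $\Td$. It need not be a neuron of the network. Define the travel time
\[
H(y,y')=\int_y^{y'}\frac{\D z}{z\psi(z)} .
\]

\begin{lem}[Growth of aligned solutions]\label{lem:aligned}
As long as $w\le1$, an aligned solution satisfies $a\asymp w$. Moreover there is a function $\hat w\in[w,2w]$ with $\hat w(\Td)=w^0$ and $\frac{\D}{\D t}\hat w\ge c\hat w\psi(\hat w)$. Consequently, every aligned neuron of the network satisfies
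\begin{equation}\label{eq:aligned}
\int_{\Td}^tz_k^2\psi(z_k)\le Cw_k(t)^2,\qquad t-\Td\le C\,H\big(w_k^0,2w_k(t)\big).
\end{equation}
In particular, $\tau<\infty$ if some neuron is aligned.
\end{lem}
\begin{proof}
Choose $c_3\le\frac12$ such that $c_3^2\le\Phi/(w\Phi')\le c_3^{-2}$ on $(0,1]$. The ratio $\varrho=a/w$ satisfies
\[
\dot\varrho=\big(\Phi/w-\varrho^2\Phi'\big)+O\big(b(1+\varrho^2)\big).
\]
The first term is nonnegative for $0\le\varrho\le c_3$ and nonpositive for $\varrho\ge1/c_3$. Since $\int b\le C\beta$, the ratio stays in $[c_3/2,2/c_3]$ for small $\beta$.

It follows that $\frac{\D}{\D t}\log w=\varrho\Phi_t'(w)\ge c\psi(w)-Cb$. Take $\hat w=w\exp(C\int_{\Td}^tb)$. Integrating the resulting lower bounds on the derivatives of $\hat w^2$ and $H(w^0,\hat w)$ gives \eqref{eq:aligned}. Finally, $2w_k\le1$ on $[\Td,\tau]$ by Lemma~\ref{lem:stab}, which bounds $\tau$.
\end{proof}

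\begin{prop}[Growth lowers the loss]\label{prop:drop}
If some neuron is aligned, then
\[
R(\tau)\le\Rl+o(1)-c\sum_{k\text{ aligned}}w_k(\tau)^2\psi(w_k(\tau)).
\]
\end{prop}
\begin{proof}
Fix $s\ge1$ and let $t_1=\Td+s$. Lemma~\ref{lem:growth} with $L=s$ gives $t_1<\tau$ and $B\le C\e^{Cs}B(\Td)=o(1)$ on $[\Td,t_1]$. By Lemma~\ref{lem:stab} and \eqref{eq:loss},
\[
R(t_1)\le\Rl+\e^{-s/8}+o(1).
\]
The aligned neurons with $w_k(\tau)<2w_k(t_1)$ contribute at most $16B(t_1)=o(1)$ to the sum.

For any other aligned neuron, let $t'\in[t_1,\tau]$ be the last time at which $w_k=w_k(\tau)/2$. On $[t',\tau]$ the function $\log\hat w_k$ grows at rate at least $c\psi(w_k(\tau))$, and by at most $\log4$ in total. Hence $\tau-t'\le C/\psi(w_k(\tau))$, and
\[
\int_{t_1}^\tau\dot w_k^2\ge\frac{w_k(\tau)^2}{4(\tau-t')}\ge c\,w_k(\tau)^2\psi(w_k(\tau)).
\]
Sum over $k$ and use $R(t_1)-R(\tau)=\int_{t_1}^\tau|\dot\theta|^2$. Since $c$ does not depend on $s$, and $s$ is arbitrary, the claim follows.
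\end{proof}

It remains to bound $\tau$, and to show that the sum in Proposition~\ref{prop:drop} is at least a constant.

\subsection{Collective departure}\label{sec:collective}

For a one-outlier set,
\begin{equation}\label{eq:psiout}
\psi(z)\asymp\min\{1,nz^2\},\qquad\bar\psi\le C/\Lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (Part 1)]
We prove (iv), and (i) along the widths for which $\Lambda\le(\log m)^{5/2}$. For these widths $\ell=\ell(m,n)\le2\Lambda^{3/5}$.

Call $k$ \emph{regular} if $h_k^2\le\Lambda^{5/8}$. By \eqref{eq:entry}, $\sqrt m\,\theta_k^0=\lambda g_ku+o(1)$ uniformly over regular $k$. A regular neuron with $g_k\ge1$ is therefore aligned, and has $w_k^0\asymp g_k/\sqrt m$.

\emph{Step 1: the time.} Let $G^2=\min\{\sqrt\Lambda,\log m\}$. By Lemma~\ref{lem:gauss}(c), at least $m\e^{-G^2}$ regular neurons have $g_k\ge G$. Since $M\le3$, one of them has $w_k(\tau)^2\le3\e^{G^2}/m$. Applying \eqref{eq:aligned} and \eqref{eq:psiout} to this neuron gives
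\[
\tau-\Td\le C\int_{cG/\sqrt m}^{4\e^{G^2/2}/\sqrt m}\Big(\frac1{nz^2}+1\Big)\frac{\D z}z\le C\Big(\frac\Lambda{G^2}+G^2\Big)\le C\ell=:L .
\]

\emph{Step 2: the loss.} Apply Lemma~\ref{lem:growth} with this $L$, so that $I=[\Td,\tau]$ and $\int_IB=\beta$. The slow neurons contribute $o(1)$ to this integral. By Lemma~\ref{lem:gauss}(b), the irregular neurons contribute at most $C\exp(CL-\Lambda^{5/8}/4)$. This is also $o(1)$, since $\frac35<\frac58$.

A regular fast neuron has $g_k^2\ge c\Lambda/L\ge c\Lambda^{2/5}$, and so is aligned. In particular every fast neuron has $h_k^2\ge c\Lambda^{2/5}$. By Lemma~\ref{lem:gauss}(b),
\begin{equation}\label{eq:count}
\frac1n\,\#\{k\text{ fast}\}\le\Lambda\exp(-c\Lambda^{2/5})\le\Lambda^{-2}.
\end{equation}
By \eqref{eq:aligned},
\[
\beta\le o(1)+C\sum_{k\text{ regular and fast}}w_k(\tau)^2 .
\]
By \eqref{eq:count}, the terms with $w_k(\tau)\le n^{-1/2}$ sum to $o(1)$. The other terms have $\psi(w_k(\tau))\ge c$. Proposition~\ref{prop:drop} gives $R(\tau)\le\Rl-c\beta$. Hence $\Tsp\le\tau\le\Td+C\ell$ for small $\eta_0$.

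\emph{Step 3: the balance.} Now let $\Lambda=o(\log^2m)$. Then $L=o(\log m)$, so $\max_kz_k\le m^{-1/2+o(1)}$ on $I$ by Lemma~\ref{lem:growth}(a). The imbalance $\Delta_k=a_k-w_k$ satisfies
\[
\dot\Delta_k=-\Phi_t'(w_k)\Delta_k+S_k,\qquad S_k=\Phi_t(w_k)-w_k\Phi_t'(w_k).
\]
Since $|\tanh z-z\tanh'z|\le C\min\{1,|z|^3\}$ and $|f-f_\theta|\le C|x|$, we have
\[
|S_k|\le C|w_k|^3+C\min\{n^{-1/2},\,n|w_k|^3\}.
\]
For slow neurons we use $|S_k|\le Cn(z_k^0)^3\le Cnh_k^Cm^{-3/2}$. For fast neurons we use $|S_k|\le Cn^{-1/2}$ and \eqref{eq:count}. Together these give $\sum_kS_k^2\le C\Lambda^{-2}$.

Lemma~\ref{lem:field} gives $\Phi_t'\ge-Cb$. By Gronwall's inequality and Theorem~\ref{thm:init}(i),
\[
|\Delta(t)|\le C|\Delta(\Td)|+CL/\Lambda=o(1)\qquad\text{on }I .
\]
Coupling $|a_k|$ with $|w_k|$ bounds the relative Wasserstein distance by $|\Delta|/|a|\le4|\Delta|$. This proves (iv).
\end{proof}

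\subsection{Departure led by one neuron}\label{sec:single}

The largest neurons differ at time $\Td$ only by a relative amount of order $1/\log m$. The next lemma shows that the feedback of the network cannot erase such a lead, when the lead is measured in travel time.

\begin{lem}[Persistence of delays]\label{lem:delay}
Assume (D) and \eqref{eq:class}. If $\theta_1^0$, $\theta_k^0$ and $\theta_1^0-\theta_k^0$ all lie in $\mathcal C$, then
\[
H\big(w_k(t),w_1(t)\big)\ge c\,H(w_k^0,w_1^0)\qquad\text{for }t\in[\Td,\tau].
\]
\end{lem}
\begin{proof}
For $s\in[0,1]$, let $(a,w)$ be the solution of \eqref{eq:planar} that equals $(1-s)\theta_k^0+s\theta_1^0$ at time $\Td$. The field $\Phi_t$ is that of the actual network and does not depend on $s$. All these solutions are aligned. We first work up to the first time at which one of them reaches $w=1$. Define $\xi=(\xi_1,\xi_2)$ by
\[
\partial_sa=\xi_1\Phi(w),\qquad\partial_sw=\xi_2\,a\Phi'(w).
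\]
Differentiating \eqref{eq:planar} in $s$ gives
\begin{align*}
\dot\xi_1&=\frac{a\Phi'(\Phi'+D_t')}\Phi(\xi_2-\xi_1),\\
\dot\xi_2&=\frac\Phi a(\xi_1-\xi_2)+\frac{\Phi D_t'}{a\Phi'}\xi_1+\Big(aD_t''-\frac{a\Phi''D_t'}{\Phi'}-\frac{D_t}a\Big)\xi_2 .
\end{align*}
By Lemmas~\ref{lem:field} and \ref{lem:aligned}, every term containing $D_t$ or its derivatives is $O(b|\xi|)$. Thus $\dot\xi=Q(t)\xi+O(b|\xi|)$, where $Q$ has nonnegative off-diagonal entries and zero row sums. The propagators of $Q$ are stochastic matrices. By Duhamel's formula and Gronwall's inequality,
\[
\xi_2(t)\ge\min_i\xi_i(\Td)-(\e^{C\beta}-1)\max_i|\xi_i(\Td)| .
\]
At time $\Td$ both components are comparable to $\partial_sw/(w\psi(w))>0$, because $\theta_1^0-\theta_k^0\in\mathcal C$. For small $\beta$ we conclude that
\[
\frac{\partial_sw}{w\psi(w)}(t)\ge c\,\frac{\partial_sw}{w\psi(w)}(\Td)>0 .
\]
In particular $w\le w_1\le\frac12$, so the level $w=1$ is never reached. Integrating over $s$ proves the lemma.
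\end{proof}

\begin{prop}[A criterion for departure]\label{prop:single}
Assume \eqref{eq:class}, and let $r_m=\sqrt{\log m/m}$. Suppose that
\begin{enumerate}[label=(H\arabic*)]
\item $\bar\psi\log^2m\to0$;
\item $H(r_m,1)\le C/\psi(r_m)$;
\item for some constant $q>0$, $\psi(z)\le C(z/r_m)^q\psi(r_m)$ on $[m^{-1/2},r_m]$;
\item for some $s_m=m^{-1/2+o(1)}$, $\Gamma_m:=\psi(s_m)/(\psi(r_m)\log m)\to\infty$.
\end{enumerate}
Then $\Tsp(\eta_0)-\Td\le C/\psi(r_m)$ for a constant $\eta_0>0$.
\end{prop}
\begin{proof}
By (H1) and \eqref{eq:entry}, $\sqrt m\,\theta_k^0=\lambda g_ku+o(1/\sqrt{\log m})$ uniformly in $k$. By Lemma~\ref{lem:gauss}(d), this error is $o(g_1-g_2)$. So every neuron with $g_k\ge1$ is aligned, $w_1^0\asymp r_m$, and Lemma~\ref{lem:delay} applies to every such $k\ge2$. It gives
\begin{equation}\label{eq:gap}
H\big(w_k(\tau),w_1(\tau)\big)\ge c\,\frac{w_1^0-w_k^0}{w_1^0\psi(w_1^0)}\ge\frac{c\,(g_1-g_k)}{\sqrt{\log m}\,\psi(r_m)} .
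\end{equation}
By \eqref{eq:aligned} and (H2),
\[
\tau-\Td\le C\,H(cr_m,1)\le C/\psi(r_m)=:L .
\]
By (H3), $L\psi(m^{-1/2})\to0$, and for a small constant $\kappa$ every neuron with $g_k\le\kappa\sqrt{\log m}$ is slow. The fast neurons are therefore aligned, and by Lemma~\ref{lem:gauss}(b) there are at most $m^{1-\kappa^2/4}$ of them. Lemma~\ref{lem:growth}(b) and \eqref{eq:aligned} give
\[
\beta\le o(1)+C\sum_{k\text{ fast}}w_k(\tau)^2 .
\]
The terms with $w_k(\tau)\le s_m$ sum to at most $m^{1-\kappa^2/4}s_m^2=o(1)$. For the other terms, the left side of \eqref{eq:gap} is at most $\log(w_1(\tau)/w_k(\tau))/\psi(s_m)$. Hence
\[
w_k(\tau)\le w_1(\tau)\exp\big(-c\,\Gamma_m\sqrt{\log m}\,(g_1-g_k)\big).
\]
Lemma~\ref{lem:gauss}(d) now yields $\beta\le o(1)+Cw_1(\tau)^2$. Since $\psi(w)\ge cw^2$, Proposition~\ref{prop:drop} gives $R(\tau)\le\Rl-c\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (Part 2)]
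In each remaining case we verify (H1)--(H4).

\emph{One-outlier sets with $\Lambda>(\log m)^{5/2}$.} By \eqref{eq:psiout}, (H1) holds, (H3) holds with $q=2$, and $\psi(r_m)\asymp\log m/\Lambda$. Moreover
\[
H(r_m,1)\le C(\Lambda/\log m+\log m)\le C\Lambda/\log m .
\]
For $s_m=\log^2m/\sqrt m$ we get $\Gamma_m\asymp\min\{\Lambda/\log^2m,\log^2m\}\to\infty$. Together with Part~1, this proves (i).

\emph{Power tails.} The distribution in (ii) has $\E x^2=1$ and $s_0<1$, so it satisfies \eqref{eq:class}. On $(0,1]$ we have $\psi(z)\asymp z^{p-2}$. All four conditions hold with $q=p-2$ and $s_m=r_m(\log m)^{2/q}$. This proves (ii).

\emph{A sparse sequence of outliers.} Put $\mu_0=\frac14$, $y_0=2$ and $m_0=4$. For $j\ge1$ let $\mu_j=\mu_{j-1}/m_{j-1}$. Then choose $m_j>m_{j-1}$ so large that, with $y_j=\sqrt{m_j}/(j\log m_j)$,
\[
\log m_j\ge j,\qquad\omega(m_j)\ge j^3/\mu_j,\qquad\mu_jy_j^2\ge y_{j-1}^2 .
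\]
We have $\sum_j\mu_j\le\frac13$. Let $\nu$ have mass $\mu_j$ at $y_j$ for $j\ge0$, and its remaining mass at $1$. Let $\rho$ equal $x^{-2}\nu$ away from the origin, with its remaining mass at the origin. Then $\E x^2=1$, and \eqref{eq:class} holds with $c_*=\frac14$.

For $m=m_j$, the atoms below $y_j$ contribute at most $Cy_{j-1}^2z^2$ to $\psi(z)$. The atoms above $y_j$ contribute at most $C\mu_j/m$. Therefore
\[
c\mu_j\min\{1,y_j^2z^2\}\le\psi(z)\le C\mu_j\big(y_j^2z^2+1/m\big).
\]
Thus $\psi(z)\asymp\mu_jy_j^2z^2$ on $[m^{-1/2},1/y_j]$, an interval that contains $r_m$. This gives (H3), and $\psi(r_m)\asymp\mu_j/(j^2\log m)$. Further,
\[
\bar\psi\le\frac C{j^2\log^2m}+\frac{C\log m}m,\qquad H(r_m,1)\le\frac C{\psi(r_m)}+\frac{C\log m}{\mu_j},
\]
which gives (H1) and (H2). Finally, $s_m=1/y_j=m^{-1/2+o(1)}$ gives $\Gamma_m\asymp j^2$. By Proposition~\ref{prop:single}, for large $j$,
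\[
\Tsp\le\Td+Cj^2\mu_j^{-1}\log m_j\le\omega(m_j)\log m_j .
\]
This proves (iii).
\end{proof}

\begin{cor}[Sharp sample-size threshold]
Let $d=1$, $\sigma=\tanh$ and $8\le n=o(m)$. Then $\Tsp(\eta)/\log m\to\infty$ in probability, for every $\eta>0$ and every sequence of $n$-point training sets satisfying Assumption~\ref{as:data} for some $C_f$, if and only if $n=o(m/\log^2m)$. The condition is sufficient for every $d$ and every activation satisfying Assumption~\ref{as:act}.
\end{cor}
\begin{proof}
We have $\ell(m,n)/\log m=\sqrt y+y$ with $y=m/(n\log^2m)$, and $\Td=O(\log m)$. Apply Theorems~\ref{thm:lower}(i) and \ref{thm:upper}(i).
\end{proof}

\section{Summary}

We have determined the shortest possible secondary plateau for training sets of a given size, for distributions with a given tail index in $(2,4)$, and for distributions with finite variance. The conclusion $\Tsp/\log m\to\infty$ of \cite{clw} extends to every fixed normalized distribution with finite second moments, and no better rate holds throughout that class. For training sets it extends exactly to $n=o(m/\log^2m)$. Beyond this threshold, one outlier lets many microscopic neurons lower the loss while the two layers remain balanced.

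Our examples are one-dimensional, and they describe only the first constant drop of the loss below the plateau. The nearly logarithmic plateau of Theorem~\ref{thm:upper}(iii) occurs along a sparse sequence of widths. We do not know whether one fixed distribution can give a polylogarithmic plateau at all large widths.

\appendix
\section{Estimates on the Initialization}

\begin{lem}[Gaussian estimates]\label{lem:gauss}
Fix $j\ge0$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}[label=(\alph*)]
\item $\max_kh_k\le C\sqrt{\log m}$ and $\frac1m\sum_kh_k^j\le C_j$.
\item If $y_m\to\infty$, then $\frac1m\sum_kh_k^j\,\mathbf 1\{h_k^2>y_m\}\le\e^{-y_m/4}$.
\item If $G=G_m\to\infty$ and $G^2\le\log m$, then at least $m\e^{-G^2}$ indices satisfy $|g_k|\ge G$ and $h_k\le G+3$.
\item Order the indices so that $|g_1|\ge|g_2|\ge\cdots$. Then $|g_1|\sim\sqrt{2\log m}$, and for any given $\Gamma_m\to\infty$,
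\[
\sum_{k\ge2}\exp\big(-\Gamma_m\sqrt{\log m}\,(|g_1|-|g_k|)\big)=o(1).
\]
In particular $|g_1|-|g_2|\ge1/(\Gamma_m\sqrt{\log m})$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from a union bound and the law of large numbers. The sum in (b) has mean $\e^{-(1/2+o(1))y_m}$, so Markov's inequality applies. The count in (c) is binomial with mean $m\e^{-(1/2+o(1))G^2}\to\infty$, so Chebyshev's inequality applies.

In (d), the asymptotics of the maximum is classical. Let $F$ be the tail function of the absolute value of a standard Gaussian, and let $U_k=F(|g_k|)$. The $U_k$ are uniform order statistics. Hence $(U_1/U_k)_{k\le m}$ has the law of $(P_1/P_k)_{k\le m}$, where $P_k$ are the partial sums of independent standard exponential variables.

The standard Mills ratio bound gives $-(\log F)'(s)\le(s+\sqrt{s^2+4})/2\le s+1$ for $s\ge0$. Therefore $\log(U_k/U_1)\le2\sqrt{\log m}\,(|g_1|-|g_k|)$, and the sum in (d) is at most $\sum_{k\ge2}(U_1/U_k)^{\Gamma_m/2}$. Almost surely $P_k/k\to1$ and $P_1<P_2$. By dominated convergence, $\sum_{k\ge2}(P_1/P_k)^\Gamma\to0$ almost surely as $\Gamma\to\infty$, which proves (d).
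\end{proof}

\end{document}
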